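# Reaching the Pareto frontier of a reinsurance market through bilateral treaties

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether two-party reinsurance treaties can make a whole market Pareto-optimal. The market has $n$ companies with arbitrarily dependent losses and concave distortion risk measures. Pairs meet at random, and each pair redivides its combined position by a Pareto-optimal 1-Lipschitz treaty at a freely negotiated premium. We prove that total risk converges almost surely to its market-wide minimum. For Lipschitz distortions we bound the expected excess by an explicit, geometrically decaying quantity, and the bound is attained. Suitable premiums also meet, in the limit, any jointly feasible caps on the companies' own risk measures. When the lower envelope of the distortions is strictly concave, we characterize the trading networks on which convergence is guaranteed. No fixed calendar of meetings has a uniform rate. Among law-invariant coherent risk measures that give vanishing weight to rare events, distortion risk measures are the only ones that guarantee convergence against all distortion-based counterparties. For bounded losses and individually rational treaties, convergence extends to smooth risk-averse rank-dependent utilities.

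**Keywords** Distortion · 1-Lipschitz · Pareto frontier · Bilateral trade · Comonotonicity · Risk sharing

## 1 Introduction

A problem with many conflicting criteria is usually solved by someone who sees all of them at once. In a market nobody has that view. Decisions are taken by two parties at a time, each attending to its own criterion, and there is no obvious reason why these local compromises should add up to an efficient outcome.

The theory of reinsurance has one branch on each side of this gap. The first starts from Borch (1962) and describes the Pareto-optimal allocations of an entire market, in which every company bears a function of the aggregate loss. For distortion risk measures (DRMs), each layer of that loss goes to the company that values it most cheaply (Ludkovski and Young (2009)). Blier-Wong and Lauzier (2026) and Escobar and Chong (2026) are recent studies of such centrally arranged pools. The second branch treats one contract between two parties (Borch (1960), Cai et al. (2017)). Within it, Lo and Tang (2019) determined the Pareto-optimal policies under DRMs, drew the Pareto frontier, and used it to impose individual risk constraints. They left the multi-party setting aside.

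This article asks whether the second theory implements the first. If companies repeatedly solve two-party problems, does the market reach its Pareto frontier and satisfy everyone's risk constraint? How many treaties does this take?

For smooth preferences the first question has a long history. Feldman (1973) and Goldman and Starr (1982) related pairwise optimality to Pareto optimality. Ermoliev and Flåm (2001) and Flåm (2006) studied repeated bilateral exchanges of risk, and Necoara et al. (2017) gave rates for random pairwise updates of smooth convex objectives. Bramoullé and Kranton (2007) considered repeated equal sharing on a network. The efficiency arguments known to us equalize marginal valuations and need some differentiability. DRMs have kinks at exactly the positions that layers produce, and the difficulty is real. In Example 3.1 no pair can gain anything, yet the market is inefficient.

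We show that the 1-Lipschitz condition, normally imposed against moral hazard, overcomes this difficulty. When random pairs redivide their combined positions by 1-Lipschitz treaties, the market becomes fully pooled at a geometric rate, whatever the preferences (Theorem 3.1). If the companies use concave DRMs and each treaty is optimal for its pair, the market converges to its frontier (Theorem 3.2). In particular, suppose that the $N=n(n-1)/2$ pairs are equally likely to meet and that all distortions have slope at most $\kappa$. The total risk in excess of the minimum after $t$ treaties, $\Phi_t$, then satisfies

$$
\mathbf E\Phi_t\le \frac{\kappa}{2}\sum_{j=1}^n\mathbb E|X_j-\mathbb EX_j|\cdot\Pr\big(\mathrm{Bin}(t,1/N)\le1\big), \tag{1.1}
$$

where $X_j$ is the initial loss of company $j$. The bound does not involve the dependence structure or the number of loss scenarios. For Tail Value-at-Risk (TVaR) at levels up to $\alpha$, one may take $\kappa=1/(1-\alpha)$. The dependence on $t$ and $N$ is exact.

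The second part of the article adds constraints and finds the limits of the result. We show how individual risk constraints are met without central coordination, which trading relationships are needed, and why the order of meetings cannot be fixed in advance. We also prove a converse that singles out DRMs among coherent risk measures.

Section 2 sets up the model, and Section 3 proves convergence. Section 4 treats constraints on risk, counterparties and timing. Section 5 considers other preferences, and Section 6 concludes.

## 2 DRM-based reinsurance market

### 2.1 Distortion risk measures

Random variables are defined on a standard atomless probability space, and are integrable and bounded below. We write $S_Y$ for the survival function of $Y$, $F_Y^{-1}$ for its quantile function, $\le_{cx}$ for the convex order, and $U$ for a standard uniform variable. Let $\mathcal I$ be the set of non-decreasing 1-Lipschitz functions on $\mathbb R$.

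A *distortion* is a non-decreasing $g:[0,1]\to[0,1]$ with $g(0)=g(0+)=0$ and $g(1)=1$. Its DRM is

$$
\rho_g(Y)=a+\int_a^\infty g(S_Y(y))\,dy,
$$

where $a$ is any lower bound of $Y$. DRMs are translation invariant and comonotonic additive. For concave $g$ they are also subadditive and preserve the increasing convex order (Dhaene et al. (2006)).

For $\chi\ge0$ with $\chi(0)=\chi(1)=0$, put $J_\chi(Y)=\int_{\mathbb R}\chi(S_Y(y))\,dy$. A change of variables gives

$$
J_\chi(f(Y))=\int_{\mathbb R}\chi(S_Y(y))f'(y)\,dy,\qquad f\in\mathcal I. \tag{2.1}
$$

If $\chi$ is continuous and concave, then $\chi(u)=\int_{(0,1)}(u\wedge s-us)\,\nu(ds)$, where $\nu=-\chi''$ has mass $\chi'(0+)-\chi'(1-)$. Hence

$$
J_\chi(Y)=\int\tau_s(Y)\,\nu(ds),\qquad \tau_s(Y)=\min_{d}\{sd+\mathbb E(Y-d)_+\}-s\,\mathbb EY. \tag{2.2}
$$

The minimum equals $s\,\mathrm{TVaR}_{1-s}(Y)$ and is attained at $d=F_Y^{-1}(1-s)$ (Rockafellar and Uryasev (2002)). In particular, such a $J_\chi$ preserves the convex order. For concave $g$ we have $\rho_g(Y)=\mathbb EY+J_{g-\mathrm{id}}(Y)$.

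Comonotonic variables with sum $W$ can be written as $f_j(W)$, where the $f_j\in\mathcal I$ sum to the identity (Denneberg (1994), Proposition 4.5). The following consequence is standard (Dhaene et al. (2002)).

**Lemma 2.1 (Comonotonic sums)** *Let $C=\sum_jF_{Y_j}^{-1}(U)$, and write $F_{Y_j}^{-1}(U)=f_j(C)$ as above. Then $J_\chi(C)=\sum_jJ_\chi(Y_j)$ and*

$$
\mathbb E(C-d)_+=\min\Big\{\sum_j\mathbb E(Y_j-d_j)_+:\ \sum_jd_j=d\Big\},
$$

*with the minimum attained at $d_j=f_j(d)$. Moreover, $\sum_jY_j\le_{cx}C$.*

*Proof* The first claim follows from (2.1). The differences $f_j(C)-f_j(d)$ share a sign, so their positive parts add up to $(C-d)_+$. Subadditivity of the positive part gives the remaining claims. ∎

### 2.2 Model set-up

There are $n\ge3$ companies. Company $j$ has a loss $X_j\ge0$ and uses $\rho_j=\rho_{g_j}$. The joint law of the losses is arbitrary. We write $X=\sum_jX_j$ and $g=\min_jg_j$. Unless stated otherwise, every $g_j$ is concave and $\rho_j(X)<\infty$.

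A *treaty* between companies $j$ and $k$ replaces their current positions $Y_j,Y_k$ by

$$
W-I(W)\quad\text{and}\quad I(W),\qquad\text{where } W=Y_j+Y_k,\ I\in\mathcal I.
$$

The premium is the additive constant in $I$ and is freely negotiable. If $Y_k$ is constant, this is an ordinary reinsurance policy. Otherwise it is a reciprocal treaty in the sense of Borch (1960).

All treaties are signed before the losses are observed. At step $t$ a pair $e_t$ meets and signs a treaty, which may depend in any way on $e_1,\dots,e_t$. The meetings are independent of the losses. Except in Subsections 4.2 and 4.3, we assume that for some $p>0$,

$$
\Pr(e_{t+1}=\{j,k\}\mid e_1,\dots,e_t)\ge p\qquad\text{for all } j\ne k. \tag{2.3}
$$

*Uniform matching* is the case $p=1/N$, where $N=n(n-1)/2$. The positions after $t$ steps are $Y_j^t$, with $Y_j^0=X_j$. By induction they are, up to constants, non-negative variables with sum $X$, so their risks are finite.

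Risk measures and $\mathbb E$ refer to the losses, for a given history of meetings. The symbol $\mathbf E$ averages over the meetings, and $\mathbf E_t$ does so conditionally on the first $t$ of them. Finally, $b_i(t)=\binom ti p^i(1-p)^{t-i}$ satisfies

$$
b_i(t+1)=(1-p)b_i(t)+p\,b_{i-1}(t),\qquad b_{-1}=0. \tag{2.4}
$$

### 2.3 Pareto-optimal treaties and allocations

An *allocation* is a vector $(Y_j)$ with sum $X$. Since cash is transferable, it is Pareto-optimal exactly when it minimizes total risk. We have

$$
\sum_j\rho_j(Y_j)\ge\sum_j\rho_g(Y_j)\ge\rho_g(X).
$$

By (2.1), equality holds when the layer of $X$ at height $x$ goes to a company minimizing $g_j(S_X(x))$. The Pareto frontier is therefore the set of risk vectors with sum $\rho_g(X)$. We measure the distance to it by

$$
\Phi_t=\sum_j\rho_j(Y_j^t)-\rho_g(X).
$$

A treaty is *optimal* if it minimizes the total risk of its pair. By (2.1), this means that, almost everywhere,

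$$
I'(x)=\begin{cases}1,&\text{if } g_k(S_W(x))<g_j(S_W(x)),\\0,&\text{if } g_k(S_W(x))>g_j(S_W(x)),\end{cases} \tag{2.5}
$$

with ties resolved arbitrarily. This is the equal-weight case of Theorem 3.1 of Lo and Tang (2019). The pair's total risk becomes $\rho_{g_j\wedge g_k}(W)$. By subadditivity of $\rho_{g_j\wedge g_k}$, it falls by at least

$$
J_{(g_j-g_k)_+}(Y_j)+J_{(g_k-g_j)_+}(Y_k)\ \ge 0. \tag{2.6}
$$

The premium can thus be chosen to make the treaty *individually rational*, meaning that neither party's risk increases.

## 3 Convergence to the Pareto frontier

We proceed in two stages, first for arbitrary treaties and then for optimal ones.

### 3.1 Pooling under arbitrary treaties

For $a\in\mathbb R^n$, define

$$
m(a)=\sum_j(a_j)_+-\Big(\sum_ja_j\Big)_+,\qquad \delta_{jk}(a)=(a_j)_++(a_k)_+-(a_j+a_k)_+\ge0.
$$

The next lemma is a scalar form of Hlawka's inequality for $n$ terms (see Mitrinović (1970)).

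**Lemma 3.1 (Pairwise offsetting)** *The function $m$ is 1-Lipschitz for the $\ell^1$ norm, and $\sum_{j<k}\delta_{jk}(a)\ge m(a)$.*

*Proof* We have $m(a)=\min\{\sum_j(a_j)_+,\sum_j(-a_j)_+\}$, which gives the first claim. Also $\delta_{jk}(a)=|a_j|\wedge|a_k|$ when $a_j$ and $a_k$ have opposite signs. The second claim follows because $x\wedge y$ is subadditive in each variable on $[0,\infty)$. ∎

Let $C_t$ be the comonotonic sum of $Y_1^t,\dots,Y_n^t$, and put

$$
\Delta_t(d)=\mathbb E(C_t-d)_+-\mathbb E(X-d)_+\ge0.
$$

This measures the diversification that the market has not yet used.

**Theorem 3.1 (Geometric pooling)** *For any choice of treaties, optimal or not:*

*(a) For every $d$, $\Delta_t(d)$ is non-increasing in $t$, and $\mathbf E\Delta_t(d)\le(1-p)^t\Delta_0(d)$.*

*(b) If $\mathbb EX^2<\infty$, there are $f_j^t\in\mathcal I$, depending on the meetings and summing to the identity, such that*

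$$
\mathbf E\,\mathbb E\Big(\sum_j|Y_j^t-f_j^t(X)|\Big)^2\le2(1-p)^t(\operatorname{Var}C_0-\operatorname{Var}X).
$$

*Proof* (a) Take any thresholds $d_1,\dots,d_n$ with sum $d$, and let $a=(Y_j^t-d_j)_j$. Suppose that $j$ and $k$ meet next and sign $I$. We pass the thresholds through the same treaty by setting

$$
\tilde d_k=I(d_j+d_k),\qquad \tilde d_j=d_j+d_k-\tilde d_k.
$$

Both $I$ and $\mathrm{id}-I$ are non-decreasing, so $Y_j^{t+1}-\tilde d_j$ and $Y_k^{t+1}-\tilde d_k$ share a sign. Their positive parts therefore add up to $(a_j+a_k)_+$. Lemma 2.1, with the other thresholds unchanged, gives

$$
\Delta_{t+1}(d)\le\mathbb E\,m(a)-\mathbb E\,\delta_{jk}(a). \tag{3.1}
$$

For the minimizing thresholds, $\mathbb E\,m(a)=\Delta_t(d)$. This proves monotonicity. Averaging (3.1) over the next pair and using (2.3) and Lemma 3.1 gives $\mathbf E_t\Delta_{t+1}(d)\le(1-p)\Delta_t(d)$.

(b) Let $f^t=(f_j^t)_j$ come from Lemma 2.1, so that $\Delta_t(d)=\mathbb E\,m(Y^t-f^t(d))$. The coordinates of $Y^t-f^t(X)$ sum to zero, so

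$$
\xi:=m(Y^t-f^t(X))=\tfrac12\sum_j|Y_j^t-f_j^t(X)|.
$$

Since $\|f^t(d)-f^t(X)\|_1=|d-X|$, Lemma 3.1 gives $m(Y^t-f^t(d))\ge(\xi-|d-X|)_+$. Integrating over $d$ yields $\mathbb E\xi^2\le\int\Delta_t(d)\,dd$. Now apply (a) and the identity $\int\Delta_0(d)\,dd=\frac12(\operatorname{Var}C_0-\operatorname{Var}X)$. ∎

Part (b) is a dynamic form of Borch's mutuality principle. Each position comes close to a function of the aggregate loss, although every treaty refers only to the positions of its two signatories.

### 3.2 Efficiency under optimal treaties

**Theorem 3.2 (Convergence to the frontier)** *Suppose that every treaty is optimal. Premiums and tie-breaking are arbitrary.*

*(a) $\Phi_t\downarrow0$ almost surely. If the treaties are individually rational, the risk vector decreases almost surely to a point of the Pareto frontier.*

*(b) If $g'(0+)<\infty$, then*

$$
\mathbf E\Phi_t\le\Phi_0\,b_0(t)+K\,b_1(t),\qquad K=[g'(0+)-g'(1-)]\sup_d\Delta_0(d). \tag{3.2}
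$$

*(c) If $g_j'(0+)\le\kappa$ for all $j$, then $\Phi_0$ and $K$ are at most $\kappa\sigma$, where $\sigma=\frac12\sum_j\mathbb E|X_j-\mathbb EX_j|$. In particular, (1.1) holds under uniform matching.*

*Proof* By comonotonic additivity, $\Phi_t=M_t+D_t$, where

$$
M_t=\sum_jJ_{g_j-g}(Y_j^t),\qquad D_t=\rho_g(C_t)-\rho_g(X).
$$

The first term is the cost of layers held by the wrong company. The second is the cost of incomplete pooling.

Since $\sum_k(g_j-g_k)_+\ge g_j-g$, the lower bounds (2.6) add up over all pairs to at least $M_t$. Thus $\Phi_t$ is non-increasing and

$$
\mathbf E_t\Phi_{t+1}\le\Phi_t-pM_t=(1-p)\Phi_t+pD_t. \tag{3.3}
$$

With $\nu=-g''$, (2.2) gives $D_t=\int[\tau_s(C_t)-\tau_s(X)]\,\nu(ds)$. Use the minimizer for $X$ as a trial value in $\tau_s(C_t)$, and recall that $X\le_{cx}C_t\le_{cx}C_0$. This gives

$$
0\le\tau_s(C_t)-\tau_s(X)\le\min\big\{\Delta_t(F_X^{-1}(1-s)),\ \tau_s(C_0)\big\}. \tag{3.4}
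$$

The function $\tau_s(C_0)$ is $\nu$-integrable because $\rho_g(C_0)=\sum_j\rho_g(X_j)<\infty$. Theorem 3.1 and dominated convergence give $\mathbf ED_t\to0$. Then (3.3) gives $\mathbf E\Phi_t\to0$, and monotonicity gives almost sure convergence. Under individual rationality each risk is non-increasing and their sum tends to $\rho_g(X)$. This proves (a).

If $g'(0+)<\infty$, then (3.4) gives $\mathbf ED_t\le Kb_0(t)$. Part (b) follows by induction from (3.3) and (2.4).

For (c), taking $d=\mathbb EY$ in (2.2) shows that $\tau_s(Y)\le\mathbb E(Y-\mathbb EY)_+$. Hence $\Phi_0\le\sum_j[\rho_j(X_j)-\mathbb EX_j]\le\kappa\sigma$. Finally,

$$
\Delta_0(d)\le\mathbb E(C_0-d)_+-(\mathbb EX-d)_+\le\mathbb E(C_0-\mathbb EX)_+\le\sigma. \qquad ∎
$$

### 3.3 Discussions

**Example 3.1 (Equality in (3.2))** Use uniform matching. Let $A,A'$ be disjoint events of probability $1/4$. Take $X_1=1_A$, $X_2=1_{A'}$, and all other losses zero. Let $g_3(s)=\min\{2s,(1+2s)/3\}$, and let every other company use $\mathrm{TVaR}_{1/2}$. Then $g=g_3$, $\Phi_0=1/3$ and $K=\frac43\cdot\frac14=\frac13$.

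All the distortions agree at $1/4$, so it is optimal to leave the positions unchanged until companies 1 and 2 meet. Company 1 then takes $1_{A\cup A'}$, and the excess is still $1/3$. It keeps this position until it meets company 3, when the excess drops to zero. The total wait is a sum of two independent geometric times. Hence $\mathbf E\Phi_t=[b_0(t)+b_1(t)]/3$, which is equality in (3.2) for every $n$ and $t$.

The initial allocation in this example is Pareto-optimal for every pair. The market escapes because companies 1 and 2 sign a treaty that leaves their total risk unchanged. It is therefore important that every meeting ends in a 1-Lipschitz division of the combined position, even when the immediate gain is zero.

Several examples use the following device. Let $g_0(s)=s+s(1-s)/2$, and choose finitely many levels in $(0,1)$. Adding small smooth bumps at these levels keeps $g_0$ increasing and strictly concave. We can thus obtain distortions arbitrarily close to $g_0$ whose differences at the chosen levels are any prescribed numbers times a small factor $\eta$.

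**Example 3.2 (Order $n^2$ meetings are needed)** Choose distinct levels $s_{jk}$ for $j<k$, and let $X_j=\sum_{k>j}1_{\{U>1-s_{jk}\}}$. At level $s_{jk}$, let company $k$ be cheapest, company $j$ dearer by $\eta$, and all others dearer by $2\eta$. By (2.5), this layer moves only when $j$ meets $k$. Hence optimal treaties leave $\Phi_t\ge(1-t/N)\Phi_0$ for every order of meetings, including one chosen by a fully informed broker.

For non-concave distortions, such as that of Value-at-Risk, pooling can raise a pair's total risk. Individual rationality may then fail. Convergence survives, with $\rho_g(X)$ now being the least total risk among comonotonic allocations.

**Proposition 3.1 (Non-concave distortions)** *Let the $g_j$ be any distortions that are continuous at $1$. Suppose that $X$ is bounded and $F_X^{-1}$ is continuous on $(0,1)$. If every treaty satisfies (2.5), then $\mathbf E|\Phi_t|\to0$.*

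*Proof* Suppose that $j$ and $k$ meet at step $t+1$, and put $h=g_j\wedge g_k$. By comonotonic additivity, $\Phi_t-\Phi_{t+1}$ equals the expression (2.6) plus $\rho_h(C_t)-\rho_h(C_{t+1})$.

By Theorem 3.1, the $C_t$ are uniformly bounded and, for almost every sequence of meetings, converge in law to $X$. The hypotheses make $h$ continuous at $S_X(x)$ for almost every $x$. Thus $\rho_h(C_t)\to\rho_h(X)$ boundedly for each of the finitely many $h$, and likewise $D_t\to0$. Averaging over the pair gives $\mathbf EM_{t+1}\le(1-p)\mathbf EM_t+o(1)$. Since $M_t\ge0$, the claim follows. ∎

## 4 Bilateral treaties subject to constraints

### 4.1 Individual risk constraints

Suppose that company $j$ requires $\rho_j(Y_j)\le L_j$. By Subsection 2.3, some allocation meets all the requirements if and only if $\sum_jL_j\ge\rho_g(X)$. If they hold initially, individually rational treaties preserve them.

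In general, consider the following premium rule. *After an optimal treaty, it must not happen that one party is above its limit while the other is strictly below its own.* Such a premium always exists, and it satisfies both constraints whenever the pair can do so. Here the limits replace individual rationality as the criterion of acceptability. Let

$$
B_t=\sum_j(\rho_j(Y_j^t)-L_j)_+
$$

be the total breach.

**Theorem 4.1 (Meeting the risk constraints)** *Suppose that $\sum_jL_j\ge\rho_g(X)$, that treaties are optimal, and that premiums follow this rule. Then $B_t\downarrow0$ almost surely. If $g'(0+)<\infty$, then*

$$
\mathbf EB_t\le B_0\,b_0(t)+\Phi_0\,b_1(t)+K\,b_2(t).
$$

*If $\sum_jL_j>\rho_g(X)$, then almost surely all the constraints hold after finitely many treaties.*

*Proof* Let $a_j=\rho_j(Y_j^t)-L_j$, so that $\sum_ja_j\le\Phi_t$. After $j$ and $k$ meet, their combined breach is at most $(a_j+a_k)_+$. Hence $B_{t+1}\le B_t-\delta_{jk}(a)$, and Lemma 3.1 gives

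$$
\mathbf E_tB_{t+1}\le B_t-p\,m(a)\le(1-p)B_t+p\,\Phi_t.
$$

The first two claims follow from Theorem 3.2 and (2.4).

For the last, let $2\eta=\sum_jL_j-\rho_g(X)>0$. Almost surely a step arrives at which $\Phi_t\le\eta$ and $B_t\le\eta/n$, and these inequalities persist. From then on $\sum_ja_j\le-\eta$, so some company has slack at least $\eta/n$. A meeting between it and any company in breach reduces the number in breach by one. Each later block of $n$ steps therefore ends with no breach with conditional probability at least $p^n$. ∎

The premium must be negotiable for these results to hold. To see this, take three companies and three distinct levels $s_j$, and let $X_j=1_{\{U>1-s_j\}}$. Suppose that layers can be traded only at the prices $g_0(s_j)$, as under a fixed premium principle. Let $g_j-g_0$ equal $2\eta,\eta,5\eta$ at $s_j,s_{j+1},s_{j-1}$, with indices modulo 3.

If companies $j$ and $j+1$ exchange fractions $x$ and $y$ of their layers, their risks change by $\eta(y-2x)$ and $\eta(5x-2y)$. Both changes are non-positive only if $x=y=0$. Yet rotating all three layers lowers every company's risk by $\eta$.

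### 4.2 Restricted trading networks

Now let only the edges of a given non-empty graph meet, with (2.3) holding for each edge. Call $j$ a *carrier* if $g_j(s)=g(s)$ for some $s\in(0,1)$. Call the graph *efficient* if $\Phi_t\to0$ almost surely for all initial losses and all choices of optimal treaties.

**Theorem 4.2 (Efficient networks)** *The graph is efficient if both of the following hold:*

*(i) any two carriers are adjacent;*

*(ii) whenever $g_j(s)>g(s)$, some neighbor $k$ of $j$ has $g_k(s)<g_j(s)$.*

*Condition (ii) is necessary. If $g$ is strictly concave, so is (i).*

*Proof* We prove sufficiency in two steps. Let $R$ be the set of carriers, let $\mu_j$ be a median of $Y_j^t$, and put $\chi(s)=s\wedge(1-s)$. Define

$$
Z_t=\sum_{j\notin R}\mathbb E|Y_j^t-\mu_j|=\sum_{j\notin R}J_\chi(Y_j^t).
$$

Inequalities (3.1) and (3.4) and the relation $C_t\le_{cx}C_0$ hold for every order of meetings, so they remain available.

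*Step 1: $\mathbf E(M_t+Z_t)\to0$.* Let $w_j=\sum_{k\sim j}(g_j-g_k)_+$, the sum being over the neighbors of $j$, and let $\Gamma_t=\sum_jJ_{w_j}(Y_j^t)$. By (2.6), $p\sum_t\mathbf E\Gamma_t\le\Phi_0$. Hence $\mathbf E\Gamma_t\to0$.

Put $\varphi_j=g_j-g+1_{\{j\notin R\}}\chi$ and $\psi=\chi+\sum_k(g_k-\mathrm{id})$. Then $\varphi_j\le\psi$, the function $\psi$ is concave, and $J_\psi(C_0)<\infty$. Fix $\varepsilon>0$. By (ii), the continuous function $w_j$ is positive on the compact set $\{\varphi_j\ge\varepsilon\}$. So there is a constant $c$ with $\varphi_j\le\psi\wedge\varepsilon+cw_j$ for all $j$. Lemma 2.1 gives

$$
M_t+Z_t\le J_{\psi\wedge\varepsilon}(C_t)+c\,\Gamma_t\le J_{\psi\wedge\varepsilon}(C_0)+c\,\Gamma_t.
$$

Take expectations, let $t\to\infty$, and then let $\varepsilon\to0$.

*Step 2: $\mathbf ED_t\to0$.* Fix $d$ and a carrier $r$, and let $(d_j)$ be minimizing thresholds at step $t$. Replace $d_j$ by $\mu_j$ for each $j\notin R$, and add $\sum_{j\notin R}(d_j-\mu_j)$ to $d_r$. Let $a$ be $Y^t$ minus the new thresholds. Since

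$$
(\mu_j-d_j)_+\le(Y_j^t-d_j)_++(\mu_j-Y_j^t)_+,
$$

we have $\mathbb E\,m(a)\le\Delta_t(d)+Z_t$. By Lemma 3.1, the sum of $\delta_{jk}(a)$ over pairs of carriers is at least $m(a)-\sum_{j\notin R}|a_j|$. All these pairs are edges, so (3.1) yields

$$
\mathbf E_t\Delta_{t+1}(d)\le(1-p)\,\mathbb E\,m(a)+pZ_t\le(1-p)\Delta_t(d)+Z_t.
$$

By Step 1, $\mathbf E\Delta_t(d)\to0$, and (3.4) gives $\mathbf ED_t\to0$. As $\Phi_t=M_t+D_t$ is non-increasing, it tends to zero almost surely.

*Necessity.* If (ii) fails at $(j,s)$, give $j$ the indicator of an event of probability $s$ and give the others nothing. Leaving the positions unchanged is optimal on every edge, and the excess stays at $g_j(s)-g(s)>0$.

If (i) fails, let $j$ and $k$ be non-adjacent carriers that are cheapest at levels $s$ and $s'$. Give them indicators of independent events with these probabilities, and give the others nothing. Again no change is optimal on every edge. The excess is $g(s)+g(s')-g(ss')-g(s+s'-ss')$, which is positive when $g$ is strictly concave. ∎

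The conditions describe a market with a core and a periphery. The companies that ultimately carry the risk all trade with one another. Every other company needs only a cheaper counterparty for each layer.

### 4.3 Fixed calendars

One might expect a round-robin calendar to do at least as well as random matching. In fact no calendar has a uniform rate, even when ties play no role.

**Theorem 4.3 (No uniform rate for a fixed calendar)** *For every deterministic sequence of pairs and every $T\ge1$, there is a market with the following properties. Two losses take values in $[0,1]$ and the rest are zero. The distortions are strictly concave with slopes at most $2$. At each of the first $T$ meetings, optimality determines the positions up to the premium. Under optimal treaties, $\Phi_T\ge1/21$.*

Under random matching, Theorem 3.2 gives $\mathbf E\Phi_t\le b_0(t)+b_1(t)$ for all these markets.

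*Proof* Companies $4,\dots,n$ have no loss and use $2s-s^2$. Companies 1, 2 and 3 use small perturbations of $g_0$, so the others never receive any risk. Delete the meetings that involve the others, and then delete immediate repetitions, since these move only cash. As $\Phi_t$ is non-increasing, we may append further meetings. It thus suffices to treat pairs $e_1,\dots,e_{T+1}\subset\{1,2,3\}$ with $e_r\ne e_{r+1}$. We ignore premiums.

*The market.* Fix an integer $\ell\ge2T$ and measure losses in units of $1/\ell$. The scenarios are $(u,v)\in\{0,\dots,\ell\}^2$. Choose their probabilities within a factor $1\pm1/\ell$ of uniform, and such that distinct events have distinct probabilities. One member of $e_1$ has the loss $u$, and the company in $\{1,2,3\}\setminus e_1$ has the loss $v$.

Let $W_r$ be the combined position at meeting $r$. Its unit layers are the indicators of the events $A_{r,x}=\{W_r\ge x\}$, $x\ge1$. Each goes to the party that is cheaper at level $\mathbb P(A_{r,x})$. Whenever an event occurs as a layer for the first time, we are free to choose a strict ranking of the three companies at its level. The distortions are chosen at the end to realize these finitely many rankings.

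Put $c_r=\ell-r$, and call the member of $e_r\setminus e_{r+1}$ the *keeper*. We give the layers $x\le c_r$ to the keeper and the layers $c_r+1$ and $c_r+2$ to its partner. Higher layers follow whichever ranking they have, or an arbitrary new one. The idea is that the two large risks never meet, while the thin layers carried between them keep changing their probability levels.

*Consistency.* Let $z_r=u$ for odd $r$ and $z_r=v$ for even $r$. Define the decreasing sets $\Omega_r=\{u+v\le2c_r+3\}$. We show by induction that the assignment is possible and that

$$
W_r=\max\{z_r\wedge(c_r+2),\ u+v-c_r-1\}\quad\text{on }\Omega_r. \tag{4.1}
$$

For $r=1$ this says $W_1=u$, whose non-empty layers are distinct.

Let $2\le r\le T$, and suppose that (4.1) holds up to $r$. For $r'\le r$, a layer $A_{r',x}$ with $x>c_{r'}+2$ misses $\Omega_r$. Any other non-empty layer agrees on $\Omega_r$ with

$$
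\{z_{r'}\ge x\}\cup\{u+v\ge x+c_{r'}+1\}.
$$

On this set the least value of $u+v$ is $x$. It is attained only where $z_{r'}=x$ and the other coordinate is zero, and this scenario lies in $\Omega_r$ because $\ell\ge2T$. So if $x\le c_r+2$ and $A_{r,x}=A_{r',x'}$, then $x'=x$ and $r'$ has the parity of $r$.

Now consider the scenario with $z_r=x-1$ and other coordinate $c_r+2$. It lies in $\Omega_r\cap A_{r,x}$, but not in $A_{r',x}$ for any $r'<r$ of the same parity. The layers that we wish to assign are therefore distinct and new.

Once they are assigned, the keeper holds $W_r\wedge c_r$ on $\Omega_r$. The other two companies together hold

$$
W_{r+1}=u+v-W_r\wedge c_r=\max\{z_{r+1}\wedge(c_r+1),\ u+v-c_r\}
$$

there. This is (4.1) for $r+1$, and the same computation applies when $r=1$.

*The excess.* On $\Omega_T$, the last keeper's position $Y$ is within $T$ units of $z_T$. Also $\Phi_T\ge\rho_g(Y)+\rho_g(X-Y)-\rho_g(X)$. Let $\ell\to\infty$, and let the perturbations tend to zero. Then $\mathbb P(\Omega_T)\to1$, and all positions stay in $[0,2]$ in the original units. With $U,U'$ independent uniforms, the lower bound tends to

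$$
2\rho_{g_0}(U)-\rho_{g_0}(U+U')=\frac12\Big(\frac13-\frac7{30}\Big)=\frac1{20}. \qquad ∎
$$

## 5 Bilateral treaties under other preferences

### 5.1 Coherent risk measures

Theorem 3.1 holds for all preferences, so one might hope that Theorem 3.2(a) holds for all law-invariant coherent risk measures. Instead it characterizes DRMs.

**Theorem 5.1 (Converse)** *Let $\rho$ be a law-invariant coherent risk measure on bounded losses, with $\rho(1_A)\to0$ as $\mathbb P(A)\to0$. The following are equivalent:*

*(a) $\rho$ is a DRM with a concave distortion.*

*(b) In every three-company market with bounded losses, where company 1 uses $\rho$ and the others use concave DRMs, every choice of optimal treaties under uniform matching drives total risk almost surely to its infimum over all allocations.*

*Proof* Theorem 3.2 shows that (a) implies (b). Assume (b). If no pair can gain from a treaty at a comonotonic allocation, then leaving it unchanged is an optimal treaty at every meeting. Such an allocation must therefore minimize total risk.

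Fix $\ell\ge2$. For $y\in\mathbb R_+^{\ell-1}$, let

$$
Y(y)=\sum_iy_i1_{\{U>1-i/\ell\}},\qquad \phi(y)=\rho(Y(y)).
$$

Up to cash, a treaty divides $Y(y)$ into $Y(z)$ and $Y(y-z)$ with $0\le z\le y$. Let $\mathcal P$ be the polytope of vectors $h$ for which the sequence $0,h_1,\dots,h_{\ell-1},1$ is concave and non-decreasing. Each $h\in\mathcal P$ interpolates to a concave distortion with $\rho_h(Y(y))=h\cdot y$.

Every law-invariant coherent risk measure is a supremum of mixtures of TVaRs, the essential supremum included (Kusuoka (2001), Jouini et al. (2006)). Hence

$$
\phi(y)=\max_{h\in H}h\cdot y,\qquad H=\{h\in\mathcal P:\ h\cdot z\le\phi(z)\text{ for all }z\ge0\}.
$$

*Step 1: the maximizer is unique when all $y_i>0$.* Let $h$ and $h'$ be maximizers. Give $Y(y)$ to company 1, and let companies 2 and 3 use $h$ and $h'$ and hold nothing. No pair can gain, since $\phi(y-z)+h\cdot z\ge h\cdot y=\phi(y)$, and similarly for $h'$. Comparing with the allocation that gives each layer to the cheaper of companies 2 and 3, we get $\phi(y)\le(h\wedge h')\cdot y$. This forces $h=h'$.

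*Step 2: $H$ is a polytope.* Write $\gamma(s)=\rho(1_A)$ for $\mathbb P(A)=s$. Every $h\in H$ satisfies $h_i\le\gamma(i/\ell)$ for all $i$. Conversely, let $h\in\mathcal P$ satisfy these inequalities. We prove $h\cdot y\le\phi(y)$ by induction on the size of the support of $y$.

Positive homogeneity settles supports of size at most one. Otherwise write $y=y'+y''$, where both terms are non-negative and have smaller support. Let companies 2 and 3 both use $h$ and hold $Y(y')$ and $Y(y'')$, and let company 1 hold nothing. Companies 2 and 3 cannot gain from each other. By the induction hypothesis, neither can gain with company 1. Comparing with the allocation that gives everything to company 1 yields $h\cdot y\le\phi(y)$.

*Step 3.* By Steps 1 and 2, the open orthant is partitioned into finitely many relatively closed sets, according to which vertex of $H$ is the maximizer. The orthant is connected, so one vertex serves throughout and $\phi$ is linear. This vertex must be $(\gamma(i/\ell))_i$.

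As $\ell$ is arbitrary and $\gamma$ is monotone with $\gamma(0+)=0$, the function $\gamma$ is a concave distortion. By law and translation invariance, $\rho=\rho_\gamma$ on simple variables with rational probabilities. For bounded $Y$, the variable $F_Y^{-1}(U)$ lies between its lower and upper step approximations on the grid of mesh $1/\ell$. Their $\rho_\gamma$-values differ by at most $2\|Y\|_\infty\gamma(1/\ell)$, which tends to zero. Monotonicity gives $\rho(Y)=\rho_\gamma(Y)$. ∎

### 5.2 Rank-dependent utilities

Convergence does extend beyond the coherent class. Let company $j$ minimize

$$
V_j(Y)=\rho_{g_j}(u_j(Y))=\int_0^1u_j(F_Y^{-1}(1-s))\,dg_j(s),
$$

where $g_j$ is concave and $u_j:\mathbb R\to\mathbb R$ is convex and continuously differentiable with $u_j'>0$. These risk-averse rank-dependent preferences (Quiggin (1982)) include both expected utility and DRMs. They preserve the convex order.

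We use two known results.

- *Comonotonic improvement.* If $Y_1,\dots,Y_k$ have sum $W$, there are $f_j\in\mathcal I$ summing to the identity with $f_j(W)\le_{cx}Y_j$ (Landsberger and Meilijson (1994), Ludkovski and Rüschendorf (2008)).
- *Martingale coupling.* If $W\le_{cx}W'$, the two laws have a coupling with $\mathbb E[W'\mid W]=W$ (Strassen (1965)).

For bounded losses, the first result and the Arzelà–Ascoli theorem give each pair a treaty that is individually rational and Pareto-optimal among treaties.

**Theorem 5.2 (Rank-dependent preferences)** *Suppose that the losses are bounded and that every treaty is individually rational and Pareto-optimal for its pair. Then almost surely $(V_j(Y_j^t))_j$ decreases to the value vector of an allocation that is Pareto-optimal among all bounded allocations.*

*Proof* Let $X\le\beta$. Each position has range at most $\beta$, and individual rationality keeps its essential infimum at most $\beta$. The positions are thus bounded above by $2\beta$. As they sum to $X$, they are also uniformly bounded below. By Helly's theorem, their quantile vectors $Q^t$ lie in a uniformly bounded compact set $\mathcal Q\subset L^1(0,1)^n$ of quantile vectors.

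*Step 1: no pair can improve at a limit point.* For rational $\eta>0$, let $O_{jk\eta}$ be the set of $Q\in\mathcal Q$ such that some treaty applied to $Q_j(U)$ and $Q_k(U)$ lowers both values by more than $\eta$. This set is open in $\mathcal Q$ by dominated convergence.

Suppose that $Q^t\in O_{jk\eta}$. Then $W=Y_j^t+Y_k^t\le_{cx}Q_j^t(U)+Q_k^t(U)$. Under a martingale coupling, take the conditional expectations of the two improved shares given $W$, and then apply comonotonic improvement. This produces a treaty on $W$ that lowers both values by more than $\eta$. If $j$ and $k$ meet next, their Pareto-optimal choice must therefore lower at least one value by more than $\eta$.

The values are non-increasing and bounded, so this happens only finitely often. By (2.3) and the conditional Borel–Cantelli lemma, $Q^t$ almost surely visits each $O_{jk\eta}$ finitely often. A limit point $Q$ thus lies in none of these sets.

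By Theorem 3.1, almost surely $\sum_jQ_j(U)$ has the law of $X$. Hence $(Q_j(U))_j$ has the law of $(f_j(X))_j$, for some $f_j\in\mathcal I$ summing to the identity. The limiting values are $V_j(f_j(X))$, and no treaty at this allocation strictly benefits both of its parties.

*Step 2: this allocation is Pareto-optimal.* Put $q(s)=F_X^{-1}(1-s)$. Let $P_j$ be the image under $q$ of the measure $\lambda_ju_j'(f_j(q(s)))\,dg_j(s)$, where $\lambda_j>0$ normalizes its mass to one. Let $\pi_j(x)=P_j((x,\beta])$. If $\zeta$ is Lipschitz and $f_j+\zeta$ is non-decreasing, convexity of $u_j$ gives

$$
\lambda_j\big[V_j((f_j+\zeta)(X))-V_j(f_j(X))\big]\ge\int\zeta\,dP_j=\zeta(0)+\int_0^\beta\zeta'\pi_j\,dx. \tag{5.1}
$$

When $\zeta$ is scaled to zero, equality holds to first order.

Suppose that $E=\{x\in[0,\beta]:f_j'(x)>0,\ \pi_j(x)>\pi_k(x)\}$ has positive measure. Let $\zeta(x)=\int_0^xf_j'1_E-c$, with $c$ chosen so that $\int\zeta\,dP_j>0>\int\zeta\,dP_k$. For small $\varepsilon>0$, the shares $f_j-\varepsilon\zeta$ and $f_k+\varepsilon\zeta$ are non-decreasing and strictly benefit both companies. This contradicts Step 1. Hence $\sum_jf_j'\pi_j=\min_k\pi_k$ almost everywhere on $[0,\beta]$.

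For any $\tilde f_j\in\mathcal I$ summing to the identity, (5.1) now gives

$$
\sum_j\lambda_j\big[V_j(\tilde f_j(X))-V_j(f_j(X))\big]\ge\int_0^\beta\Big(\sum_j\tilde f_j'\pi_j-\min_k\pi_k\Big)dx\ge0.
$$

No comonotonic allocation dominates $(f_j(X))_j$. By comonotonic improvement, no bounded allocation does. ∎

## 6 Concluding remarks

For concave DRMs and negotiable premiums, the two-party solution is enough to bring a whole market to its Pareto frontier. The 1-Lipschitz condition pools the losses, and pairwise optimality sends each layer to its cheapest holder. For Lipschitz distortions under uniform matching, the worst-case delay is the wait for two prescribed meetings in succession. Theorems 4.2, 4.3 and 5.1 show how this depends on the network, on random timing, and on the risk measure.

The model has limits. Companies share one probability model, know their counterparty's position and preferences, and do not delay trade strategically. Treaties are written on the pair's combined position, and we make no claim for markets that allow only one-way cessions. The rate of convergence on incomplete networks and under rank-dependent preferences remains open.
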